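\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_\star}
\newcommand{\Hel}{D_{\mathrm H}}

\title{Autoregressive Learning in Joint KL without Lookahead:\\
Exact Horizon-Free Oracle Bounds and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study misspecified autoregressive learning when the learner must work from left to right: its step-$h$ conditional may use only the first $h$ tokens of the training sequences and the first $h$ conditionals of the candidate policies. In joint Kullback--Leibler (KL) divergence, the guarantee of Xu, Yuan and Zhan for such learners has approximation ratio $1+\varepsilon$, and its estimation error is linear in $1/\varepsilon$, in the horizon $H$, and in a bound $G$ on the log density ratios. We remove all three factors. For every finite class $\Pi$, we give a left-to-right learner that, with probability $1-\delta$, has approximation ratio exactly one and estimation error $O(\log|\Pi|\log(e/\delta)/n)$. It needs no boundedness assumption and is not told $H$. Given $G$, its error is $O\big((\log|\Pi|+(1+\min\{HG,\log|\Pi|\})\log(e/\delta))/n\big)$. For $G\ge1$ this is optimal even among learners that read whole sequences, so lookahead has no minimax value. The same construction has a constant approximation ratio in squared Hellinger distance, which gives horizon-free policy learning regret. The learner reweights the policies as it generates a sequence, and we show that a factor $H$ is unavoidable for mixtures that do not.
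\end{abstract}

\section{Introduction}

An autoregressive model describes a long sequence one token at a time. A policy $\pi=(\pi_1,\ldots,\pi_H)$ induces the law
\[
P^\pi(u_{1:H})=\prod_{h=1}^H\pi_h(u_h\mid u_{<h}).
\]
If the data come from $\pi^\star$, the population log-loss of $\pi$ differs by a constant from the joint divergence $\KL(P^{\pi^\star}\|P^\pi)$. Given $n$ training sequences and a class $\Pi$ that need not contain $\pi^\star$, one asks for a high-probability bound
\begin{equation}\label{eq:oracle}
\KL(P^{\pi^\star}\|P^{\hat\pi})\le
\underbrace{C_{\rm apx}\min_{\pi\in\Pi}\KL(P^{\pi^\star}\|P^\pi)}_{\text{approximation error}}
+\underbrace{\mathrm{Est}(n,H,\Pi,\delta)}_{\text{estimation error}} .
\end{equation}

\citet{xu2026} prove \eqref{eq:oracle} with $C_{\rm apx}=1+\varepsilon$ for empirical risk minimization (ERM) and a per-step Bayesian posterior. Their estimation error is linear in $H$, even when one policy is shared by all steps. To avoid planning over the horizon in a coupled class, they fit each step separately in a lifted product class, again at a cost linear in $H$. Earlier, \citet{rohatgi2025} had found a barrier in squared Hellinger distance: minimizing a sum of token-wise losses forces $C_{\rm apx}=\Omega(H)$, although no such factor appears under realizability \citep{foster2024}. These results suggest that a learner which proceeds token by token pays for the horizon in one of the two terms.

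A separate literature, on density aggregation, applies if each sequence is treated as one observation. The progressive mixture rule has expected excess risk at most $\log|\Pi|/(n+1)$ \citep{catoni1997,yang1999}. \citet{hoeven2023} obtain a high-probability bound for bounded density ratios. Without boundedness, \citet{compton2026} find the optimal rate $\log|\Pi|\log(1/\delta)/n$ in the realizable case; their misspecified bound has an additional logarithmic dependence on $n$. All these methods read every training sequence to its end before predicting the first token. Running one of them on each prefix length does not remove this lookahead, because conditionals taken from different runs do not telescope. We therefore ask:
\emph{can a learner that never looks ahead have an exact, horizon-free oracle inequality, at the best rate available to any learner?}

We show that it can. Table~\ref{tab:summary} compares our bounds with earlier ones.

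\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
& $C_{\rm apx}$ & $n\times$ \textbf{estimation error} & \textbf{Left-to-right}\\
\midrule
\multicolumn{4}{l}{\textbf{Joint KL}}\\
\citet{xu2026}, ERM & $1+\varepsilon$ & $HG(\log M+\ell)/\varepsilon$ & no\\
\citet{xu2026}, stepwise & $1+\varepsilon$ & $HG(\log(HM)+\ell)/\varepsilon$ & yes\\
\citet{hoeven2023} & $1$ & $\log M+HG\,\ell$ & no\\
\citet{compton2026}, realizable & -- & $\ell\log M$ & no\\
Theorem~\ref{thm:main} (optimal) & $1$ & $\log M+\min\{HG,\log M\}\,\ell$ & yes\\
\midrule
\multicolumn{4}{l}{\textbf{Squared Hellinger}}\\
\citet{rohatgi2025}, $\rho$-estimator & $O(1)$ & $\log M+\ell$ & no\\
Theorem~\ref{thm:hel} & $O(1)$ & $\log M+\ell$ & yes\\
\bottomrule
\end{tabular}
\caption{Rates for a fully shared class of size $M\ge2$, with $G\ge1$, $\varepsilon\le1$ and $\ell=\log(e/\delta)$. The third row assumes that per-step log ratios between members of the class are at most $G$. Theorem~\ref{thm:main} allows $G=\infty$.}
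\label{tab:summary}
\end{table}

\subsection{Main Results and Takeaways}

All proofs are in the appendices.

\begin{itemize}
\item \textbf{An exact, horizon-free oracle bound without lookahead.}
A left-to-right learner achieves $C_{\rm apx}=1$ and estimation error $O(\log|\Pi|\log(e/\delta)/n)$ for every finite class, whether shared, decomposable or dependent (Theorem~\ref{thm:main}).

\item \textbf{No amplification in Hellinger distance.}
The same learner has $C_{\rm apx}=O(1)$ and estimation error $O(\log(e|\Pi|/\delta)/n)$ in squared Hellinger distance (Theorem~\ref{thm:hel}). Horizon-free regret bounds follow (Section~\ref{sec:policy}).

\item \textbf{Matching lower bounds.}
For $G\ge1$, no learner improves on our joint dependence on $n,H,G,|\Pi|$ and $\delta$. Mixtures whose weights ignore the prefix, including the outputs of ERM and the per-step posterior, must pay $H\log(|\Pi|/\delta)/n$ (Theorem~\ref{thm:lower}).
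\end{itemize}

\section{Problem Setting}

Tokens lie in a countable vocabulary. We observe i.i.d.\ sequences $S_i=(u^i_1,\ldots,u^i_H)$, $i\le n$, from $P^\star:=P^{\pi^\star}$, and write $s_h=u_{<h}$ for a prefix. A sequence may be preceded by a prompt from a countable set. The law of the prompt is unknown and common to all policies. It cancels from every likelihood ratio, so we suppress it.

We identify a policy with the law it induces and use the same letter for the prefix marginals of that law. The symbol $\Es$ denotes expectation over a fresh sequence from $P^\star$, with the data held fixed. We write $\Hel^2(P,Q)=\sum_S(\sqrt{P(S)}-\sqrt{Q(S)})^2$, and $\lesssim$ hides an absolute constant.

The following is the assumption of \citet{xu2026}. We allow $G=\infty$, which means that nothing is assumed.

\begin{assumption}[Log-ratio bound]\label{as}
$\pi^\star_h(u\mid s_h)\le e^G\pi_h(u\mid s_h)$ for all $\pi\in\Pi$ and all $h,s_h,u$.
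\end{assumption}

\noindent{\bf Policy classes.}
Given a base class $\Pi_0$ of maps from prefixes to token distributions, the \emph{decomposable} class is $\Pi_0^H$ and the \emph{fully shared} class is $\{(\pi_0,\ldots,\pi_0):\pi_0\in\Pi_0\}$. A \emph{dependent} class is any subset of $\Pi_0^H$. Our upper bounds cover all three.

\medskip
\noindent{\bf Learning without lookahead.}
The members of $\Pi$ carry fixed indices, so two policies that agree up to some step are still distinct candidates.

\begin{definition}\label{def:ltr}
A learner is \emph{left-to-right} if it is not given $H$ and, for every $h$, its conditional $\hat\pi_h$ is determined by the truncated data $(u^i_{1:h})_{i\le n}$, the truncated class $(\pi_1,\ldots,\pi_h)_{\pi\in\Pi}$, and its internal randomness.
\end{definition}

Stepwise ERM and the per-step posterior are left-to-right. ERM over a shared class is not. If the training sequences are later extended, a left-to-right learner keeps every conditional it has already produced.

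\section{Upper Bounds of Left-to-Right Learning in Joint KL}\label{sec:upper}

\subsection{Joint-KL Guarantees: Exact Approximation and Horizon-Free Estimation}

Our learner is defined in Section~\ref{sec:alg}. Its inputs are the data, $\Pi$, $\delta$ and $G$. Probabilities below include its internal randomness.

\begin{theorem}[Exact horizon-free oracle bound]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\Pi$ be finite, $n\ge4$, $\delta\in(0,1)$ and $G\in[0,\infty]$. The learner of Section~\ref{sec:alg} is left-to-right, and for every $H$ and every $\pi^\star$ satisfying Assumption~\ref{as}, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\KL(P^{\star}\|P^{\hat\pi})\le
\underbrace{\min_{\pi\in\Pi}\KL(P^{\star}\|P^\pi)}_{\text{approximation error}}
+\underbrace{C\,\frac{\log|\Pi|+\big(1+\min\{HG,\log|\Pi|\}\big)\log(e/\delta)}{n}}_{\text{estimation error}} .
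\end{equation}
\end{theorem}

\begin{theorem}[Squared Hellinger distance]\label{thm:hel}
Run the same learner with $G=\infty$. For every $H$ and every $\pi^\star$, with probability at least $1-\delta$,
\[
\Hel^2(P^\star,P^{\hat\pi})\lesssim\min_{\pi\in\Pi}\Hel^2(P^\star,P^\pi)+\frac{\log(e|\Pi|/\delta)}{n}.
\]
\end{theorem}

Since the learner does not know $H$, one output policy satisfies these bounds at each fixed horizon, against the best policy for that horizon. Proposition~\ref{prop:prior} extends Theorem~\ref{thm:main} to countable classes with a prior.

\medskip
\noindent{\bf Improvements over \citet{xu2026}.}
Take $G\ge1$ and $\varepsilon\le1$. For shared classes, their Theorem~3.1 has estimation error $HG\log(|\Pi|/\delta)/(\varepsilon n)$. Up to constants, the error in \eqref{eq:main} is never larger, and it stays bounded as $H,G\to\infty$. For decomposable classes, their error $HG\log(H|\Pi_0|/\delta)/(\varepsilon n)$ is replaced by at most a constant times $H(\log|\Pi_0|+G\log(e/\delta))/n$. For dependent classes, we keep the left-to-right property of their lifted learner without paying its factor $H$. In each case the ratio $1+\varepsilon$ becomes $1$. Their Theorem~3.2, which rules out $C_{\rm apx}=1$ at a fast rate, applies only to outputs in $\Pi$.

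\medskip
\noindent{\bf Comparison with Hellinger analyses.}
\citet{rohatgi2025} obtain $C_{\rm apx}=O(1)$ by applying the $\rho$-estimator of \citet{baraud2017} to whole sequences. Theorem~\ref{thm:hel} shows that whole sequences are not needed. It is consistent with their lower bounds: our learner does not minimize a sum of token-wise losses over $\Pi$, and its running time grows with $|\Pi|$.

\medskip
\noindent{\bf Comparison with test-time training.}
\citet{chen2025} observed that sequence-level KL can grow linearly in $H$ for proper estimators, and that updating the model during generation avoids this. Their guarantee is in expectation, for well-specified autoregressive linear models. Our learner also adapts during generation, and its guarantee holds with high probability under arbitrary misspecification.

\medskip
\noindent{\bf Core proof ideas.}
We place the sequence being generated among the training sequences, as one row of an array, and predict the array column by column. The predictions conserve a potential that is affine in the likelihood ratio of each \emph{row}. Thus decisions are made token by token, while the resulting inequality controls both the mean and the variability of the sequence-level regret. Exchangeability transfers it to fresh sequences, for a clipped log ratio.

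The main difficulty is to remove the clipping. Giving every policy a fixed weight of $1/(n|\Pi|)$ would introduce a factor $\log n$. Larger weights are affordable only for policies that are doing well, and the learner cannot know whether a policy that is now behind will later catch up. We therefore lower the weight of a policy when it falls behind, and at that moment start an expert that switches to it. This expert is ahead of the policy by the amount that triggered the switch, and its lead pays for the lower weight. The lead is used on the training array itself, so no union bound over steps is needed.

Several ingredients come from earlier work. For $H=1$, our potential is that of Soft-Bayes \citep{orseau2017} and of the shifted losses of \citet{hoeven2023}. The transfer uses the forward and reverse martingales of \citet{adenali2023}, which \citet{mathiasen2026} adapted to agnostic classification. Bounded substitutes for the logarithm underlie $\rho$-estimation. Mixing in near-optimal candidates to bound density ratios appears in \citet{compton2026}, and switching experts in \citet{herbster1998} and \citet{erven2012}. To our knowledge, the column-wise use of the row potential and the pairing of stopping with switching are new.

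\subsection{Improper Learning via Column Sweeps}\label{sec:alg}

Let $\mu$ be a positive prior on $\Pi$. It is uniform in Theorems~\ref{thm:main} and~\ref{thm:hel}. Set
\[
a=\tfrac1{160},\qquad L=\log\tfrac{11}{\delta},\qquad N=2\lfloor n/4\rfloor,\qquad c_\pi=\log\tfrac1{\mu(\pi)},\qquad
g_b(v)=\frac{e^v-1}{1+b(e^v-1)}\quad(0<b\le\tfrac12).
\]
The function $g_b$ is increasing and bounded, and $g_b(v)=v+(\frac12-b)v^2+O(v^3)$ near zero. Take two disjoint blocks of $N$ training sequences, and give each sequence an independent uniform label in $[0,1]$. A labelled sequence $T=(S,\xi)$ is called a \emph{row}.

We first apply the following preprocessing. Afterwards $\pi$ denotes the modified policy.

\begin{lemma}\label{lem:pre}
Under Assumption~\ref{as}, each $\pi_h$ can be replaced by a strictly positive conditional $\tilde\pi_h$, computed from $n,h,G$ and the step-$h$ conditionals of the class, so that
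$\KL(P^\star\|P^{\tilde\pi})\le\KL(P^\star\|P^\pi)+2/n$.
If $G<\infty$, then also $\tilde\pi_h\le e^G\tilde\pi'_h$ for all $\pi,\pi'\in\Pi$. If $G=\infty$, then also $\Hel^2(P^\pi,P^{\tilde\pi})\le2/n$.
\end{lemma}

\noindent{\bf The column sweep.}
A sweep takes $k$ rows and countably many experts $e$ with a positive prior $\nu$. Before column $h$, each expert announces a strictly positive conditional $e_h$. This may depend on the earlier columns, symmetrically in the rows. The sweep visits columns $h=1,2,\ldots$ in turn, and within a column it visits the rows in order of their labels. Initially $R_i(e)=1$ for every row $i$ and expert $e$. At cell $(i,h)$ it computes probability weights and a prediction,
\begin{equation}\label{eq:sweep}
w(e)\propto\nu(e)\,R_i(e)\prod_{j\ne i}\big(1-a+aR_j(e)\big),
\qquad q_{i,h}=\sum_e w(e)\,e_h(\cdot\mid u^i_{<h}).
\end{equation}
It then reads $u^i_h$ and multiplies each $R_i(e)$ by $e_h(u^i_h\mid u^i_{<h})/q_{i,h}(u^i_h)$.

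The prediction $q_{i,h}$ uses no token of row $i$ beyond $u^i_{<h}$. With the labels and the other rows fixed, the predictions for row $i$ therefore form a policy. For a block $T_1,\ldots,T_N$, let $Q_{k,\xi}$ be this policy for a new row with label $\xi$ that is swept together with $T_1,\ldots,T_{k-1}$. The \emph{averaged sweep} is the mixture of sequence laws
\begin{equation}\label{eq:avg}
Q=\frac2N\sum_{k=N/2+1}^{N}\int_0^1Q_{k,\xi}\,d\xi .
\end{equation}

\noindent{\bf The learner.}
For each \emph{level} $m\ge1$, put
\[
\lambda_{\pi,m}=\frac1{c_\pi+m+4},\qquad x_m=2^mL,\qquad t_m=\frac{64x_m}{a}.
\]
\begin{enumerate}
\item \emph{Reference.} Let $U$ be the averaged sweep on the first block, with experts $\Pi$ and prior $\mu$. Write $r^\pi_h(S)=\log\big(P^\pi(u_{1:h})/U(u_{1:h})\big)$, with $r_0^\pi=0$.

\item \emph{Stopping.} Let $S_1,\ldots,S_N$ now denote the second block. With $\min\emptyset=\infty$, define
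\[
\tau_{\pi,m}=\min\Big\{h:\ \sum_{i=1}^Ng_{2a}\big(\lambda_{\pi,m}r_h^\pi(S_i)\big)\le-t_m\Big\}.
\]
Let $P^{\pi,m}$ follow $\pi$ at steps $h<\tau_{\pi,m}$ and $U$ at the remaining steps. Set
\[
V=\sum_{\pi\in\Pi}\sum_{m\ge1}3\cdot4^{-m}\mu(\pi)\Big[(1-a\lambda_{\pi,m})\,U+a\lambda_{\pi,m}\,P^{\pi,m}\Big].
\]

\item \emph{Switching.} Let $W$ be the averaged sweep on the second block, with experts $(\pi,m)$ for $m\ge0$ and prior $2^{-m-1}\mu(\pi)$. Expert $(\pi,0)$ is $\pi$. For $m\ge1$, expert $(\pi,m)$ follows $U$ at steps $h\le\sigma$ and $\pi$ at steps $h>\sigma$, where
\[
\sigma=\min\Big\{h:\ \sum_{i}g_{3a}\big(\lambda_{\pi,m}r_h^\pi(S_i)\big)\le-t_m/4\Big\}.
\]
This sum runs over all rows of the sweep in question, including the new row.

\item \emph{Output.} Return the policy $\hat\pi$ with $P^{\hat\pi}=\frac12(V+W)$.
\end{enumerate}

\noindent{\bf The learner is left-to-right.}
A sweep predicts column $h$ without reading later columns. The event $\{\tau_{\pi,m}\le h\}$ is determined by columns $1,\ldots,h$, and $\{\sigma<h\}$ by columns $1,\ldots,h-1$. The step-$h$ conditional of a mixture with fixed weights is a convex combination of the step-$h$ conditionals of its components, with coefficients determined by their earlier conditionals. No step uses $H$. This verifies Definition~\ref{def:ltr}. It also shows that
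\begin{equation}\label{eq:convex}
\hat\pi_h(\cdot\mid s_h)\ \text{is a convex combination of}\ \{\pi_h(\cdot\mid s_h)\}_{\pi\in\Pi}.
\end{equation}

\noindent{\bf Computation.}
The integral in \eqref{eq:avg} is a sum over the $k$ positions of the new row. Since $g_b>-2$, levels $m>\log_2N$ never stop or switch, and they can be merged. Generating a sequence thus takes $H\cdot\mathrm{poly}(n,|\Pi|)$ arithmetic operations and calls to the preprocessed conditionals.

For a decomposable class, one can instead run the learner once for each step $h$, with $s_h$ as the prompt, horizon one and confidence $\delta/(2h^2)$. The cost is then polynomial in $|\Pi_0|$. By the chain rule and a union bound, $C_{\rm apx}=1$ and the estimation error is $O\big(H[\log|\Pi_0|+(1+\min\{G,\log|\Pi_0|\})\log(eH/\delta)]/n\big)$.

\section{Lower Bounds of Autoregressive Learning in Joint KL}\label{sec:lower}

Call a learner \emph{static} if $\hat\pi_h=\sum_{\pi\in\Pi}w_h(\pi)\pi_h$, where the probability weights $w_h$ may depend on the data but not on the prefix. On a shared class, all proper learners are static, as are stepwise ERM and the per-step posterior.

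\begin{theorem}\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Let $H,M\ge2$, $G\in[1,\infty]$, $0<\delta\le\delta_0$ and $n\ge\log_2M+\log(1/\delta)$. For each statement below there is a fully shared class $\Pi$, with $|\Pi|\le M$ and with Assumption~\ref{as} valid for every $\pi^\star\in\Pi$, for which the statement holds.
\begin{enumerate}
\item[(a)] For every learner there is $\pi^\star\in\Pi$ such that, with probability greater than $\delta$,
\[
\KL(P^\star\|P^{\hat\pi})\ge c\,\frac{\log M+\min\{HG,\log M\}\log(1/\delta)}{n}.
\]
\item[(b)] For every static learner there is $\pi^\star\in\Pi$ such that, with probability greater than $\delta$,
\[
\KL(P^\star\|P^{\hat\pi})\ge c\,\frac{H\log(M/\delta)}{n}.
\]
\end{enumerate}
\end{theorem}

\noindent{\bf Lookahead does not improve the minimax rate.}
Part~(a) allows any output and any use of the data, and it matches Theorem~\ref{thm:main}. Its proof adapts the missing-mass constructions of \citet{mourtada2025} and \citet{hoeven2025}. We spread the unseen information over several tokens in order to respect the per-step bound $G$.

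\medskip
\noindent{\bf Where the factor $H$ comes from.}
The lower bound of \citet[Theorem~4.2]{xu2026} is proved on the product class $\Pi_0^H$, for which $\log|\Pi|$ is already linear in $H$. Part~(b) shows that their learners also pay a factor $H$ on a realizable shared class, in line with the observation of \citet{chen2025} for proper estimators. By \eqref{eq:convex}, our output is a token-level mixture too, but its weights depend on the prefix. For shared classes, the factor $H$ is thus a cost of static weights and is not intrinsic to joint KL.

\section{From Sequence-Level Guarantees to Policy Learning Regret Bounds}\label{sec:policy}

For a sequence reward $r$ with values in $[0,1]$, let $J(\pi;r)=\E_{S\sim P^\pi}r(S)$. The largest return gap over such rewards is the total variation distance, which is at most $\Hel$. Theorem~\ref{thm:hel} therefore gives, with probability at least $1-\delta$,
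\[
\sup_r\big\{J(\pi^\star;r)-J(\hat\pi;r)\big\}\lesssim
\min_{\pi\in\Pi}\Hel(P^\star,P^\pi)+\sqrt{\frac{\log(e|\Pi|/\delta)}{n}} .
\]
For shared classes, the bound that \citet{xu2026} derive from Pinsker's inequality has an additional factor $\sqrt{HG+1}$ in the second term. Its first term is of order $\min_\pi\sqrt{\KL(P^\star\|P^\pi)}$, which is at least $\min_\pi\Hel(P^\star,P^\pi)$.

\section{Conclusion}

A learner that reads its data from left to right can compete with the best policy in joint KL with leading constant one, at the minimax rate and without a horizon factor. It also avoids error amplification in Hellinger distance. What it gives up is a fixed choice of weights at generation time. It remains open for which structured classes the same guarantees are possible in time polynomial in $\log|\Pi|$.

\appendix

\section{Proofs of Theorem~\ref{thm:main} (Main Upper Bound)}

We allow a countable class with a prior $\mu$. The policies have been preprocessed, so all likelihood ratios below are positive and finite. Fix the horizon $H$, and write
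\[
[v]_B=\max\{-B,\min\{v,B\}\}.
\]
Step~1 bounds the regret of a sweep. Step~2 bounds the clipped regret of the learner, and Step~3 supplies what is needed to remove the clipping. The elementary facts about $g_b$ are Lemmas~\ref{lem:g}--\ref{lem:order} in Appendix~\ref{app:tools}. Sums over $k$ run over $N/2<k\le N$, and we use $\frac12\le\sum_k\frac1k\le1$.

\subsection{Proofs for step 1: the regret of a sweep}

\begin{lemma}[Control on the array]\label{lem:array}
After any number of columns of a sweep on $k$ rows, for every expert $e$ and every $\lambda\in(0,\frac12]$,
\[
\sum_{i=1}^kg_a\big(\lambda\log R_i(e)\big)\le\frac\lambda a\log\frac1{\nu(e)} .
\]
\end{lemma}

\begin{proof}
Let $\Phi=\sum_e\nu(e)\prod_{j}(1-a+aR_j(e))$. Initially $\Phi=1$. At cell $(i,h)$, let $\Omega$ be the normalizing constant of the weights in \eqref{eq:sweep}; it satisfies $0<\Omega\le\Phi/a$. Only the factor $j=i$ changes at this cell, so $\Phi$ changes by
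\[
a\,\Omega\sum_ew(e)\Big(\frac{e_h(u^i_h\mid u^i_{<h})}{q_{i,h}(u^i_h)}-1\Big)=0 .
\]
Thus $\Phi=1$ throughout, and $\sum_i\log(1-a+aR_i(e))\le\log(1/\nu(e))$. Now apply Lemma~\ref{lem:g}(iv).
\end{proof}

\begin{lemma}[Control on fresh sequences]\label{lem:fresh}
Let $Q$ be the averaged sweep on i.i.d.\ rows $T_1,\ldots,T_N$. Fix $\pi\in\Pi$, $\lambda\in(0,\frac12]$, $b\in(0,\frac12-2a]$ and $x>0$. In the sweep on $T_1,\ldots,T_k$, let $Q^i_k=\prod_{h\le H}q_{i,h}(u^i_h)$, and set
\[
\Lambda_k=\frac1k\sum_{i=1}^kg_b\Big(\lambda\log\frac{P^\pi(S_i)}{Q_k^i}\Big).
\]
With probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:fresh}
\Es\,g_{b+2a}\Big(\lambda\log\frac{P^\pi}{Q}\Big)\le\frac2N\Big(\sum_k\Lambda_k+\frac{2x}a\Big).
\end{equation}
In particular, if $\pi$ is one of the experts, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:fresh2}
\Es\,g_{3a}\Big(\lambda\log\frac{P^\pi}{Q}\Big)\le\frac2{aN}\Big(\lambda\log\frac1{\nu(\pi)}+2x\Big).
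\end{equation}
\end{lemma}

\begin{proof}
Let $X_k=\lambda\log(P^\pi(S_k)/Q_k^k)$. Let $\mathcal G_k$ be generated by the unordered set $\{T_1,\ldots,T_k\}$ and by $T_{k+1},\ldots,T_N$, so that $\mathcal G_k\subseteq\mathcal G_{k-1}$. The labels are almost surely distinct, and a sweep depends only on its set of rows. Hence $X_k$ is $\mathcal G_{k-1}$-measurable. Given $\mathcal G_k$, the row $T_k$ is uniform on $\{T_1,\ldots,T_k\}$, so $\E[g_b(X_k)\mid\mathcal G_k]=\Lambda_k$.

Apply \eqref{eq:up} in the order $k=N,N-1,\ldots$ with this filtration. Apply \eqref{eq:down}, with $b+a$ in place of $b$, in increasing order of $k$ with the natural filtration. With probability at least $1-2e^{-x}$,
\[
\sum_k\E\big[g_{b+2a}(X_k)\mid T_1,\ldots,T_{k-1}\big]
\le\sum_kg_{b+a}(X_k)+\frac xa\le\sum_k\Lambda_k+\frac{2x}a .
\]
Since $Q_k^k=Q_{k,\xi_k}(S_k)$, the $k$-th term on the left equals $\int_0^1\Es\,g_{b+2a}(\lambda\log(P^\pi/Q_{k,\xi}))\,d\xi$. Lemma~\ref{lem:g}(iii) and Jensen's inequality give \eqref{eq:fresh}.

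If $\pi$ is an expert, then $P^\pi(S_i)/Q^i_k=R_i(\pi)$ after column $H$. Taking $b=a$ and using Lemma~\ref{lem:array} gives \eqref{eq:fresh2}.
\end{proof}

When we apply this lemma to $W$, we condition on the first block, which fixes $U$.

\subsection{Proofs for step 2: the clipped regret}

\begin{lemma}[Cost of the stopped policies]\label{lem:cost}
The event $\mathcal E=\{\Es[U/V]-1\le194L/N\}$ has probability at least $1-2e^{-L}$.
\end{lemma}

\begin{proof}
Condition on the first block. Fix $(\pi,m)$, write $\lambda=\lambda_{\pi,m}$ and $\bar h=\min\{\tau_{\pi,m}-1,H\}$, and define the deterministic numbers
\[
D_h=-aN\,\Es\,g_a(\lambda r^\pi_h),\qquad 0\le h\le H .
\]
Note that $D_0=0$. Since $\log(P^{\pi,m}/U)=r^\pi_{\bar h}$, Lemma~\ref{lem:g}(ii) gives
\begin{equation}\label{eq:component}
\Es\Big[\frac{U}{(1-a\lambda)U+a\lambda P^{\pi,m}}\Big]-1
=-a\lambda\,\Es\,g_{a\lambda}(r^\pi_{\bar h})\le\frac{D_{\bar h}}N .
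\end{equation}

Let $Y_{\pi,m}=(D_{\bar h}-at_m)_+$. We claim that $\Pr(Y_{\pi,m}>x)\le e^{-x}$ for each $x>0$. Let $h^\circ$ be the first $h\le H$ with $D_h>at_m+x$; if there is none, the claim is trivial. The step $h^\circ$ is deterministic. By \eqref{eq:up}, with probability at least $1-e^{-x}$,
\[
\sum_{i=1}^Ng_{2a}\big(\lambda r^\pi_{h^\circ}(S_i)\big)\le\frac{x-D_{h^\circ}}a<-t_m .
\]
In that case $\tau_{\pi,m}\le h^\circ$, so $\bar h<h^\circ$ and $Y_{\pi,m}\le x$. This proves the claim, and hence $\E e^{Y_{\pi,m}/2}\le2$.

The weights $\omega_{\pi,m}=3\cdot4^{-m}\mu(\pi)$ sum to one. By Jensen's and Markov's inequalities, $\sum\omega_{\pi,m}Y_{\pi,m}\le2L$ with probability at least $1-2e^{-L}$. Also $\sum\omega_{\pi,m}at_m=192L$. Averaging \eqref{eq:component} with these weights and using the convexity of $y\mapsto1/y$ completes the proof.
\end{proof}

Now fix a comparator $\pi\in\Pi$. Put $Z=\log(P^\pi/P^{\hat\pi})$ and, for $\lambda\in(0,\frac12]$,
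\[
A_U(\lambda)=\Es\,g_{3a}\Big(\lambda\log\frac{P^\pi}U\Big),\qquad
A_W(\lambda)=\Es\,g_{17a}\Big(\frac\lambda2\log\frac{P^\pi}W\Big).
\]
We have $17a\le\frac19$ and $3a\le\frac1{16}$. Using parts (vi) and (iii) of Lemma~\ref{lem:g}, and then parts (i) and (v), we get pointwise
\begin{align*}
\lambda[Z]_{4/\lambda}=2\Big[\frac{\lambda Z}2\Big]_2
&\le g_{17a}\Big(\frac\lambda2\log\frac{P^\pi}V\Big)+g_{17a}\Big(\frac\lambda2\log\frac{P^\pi}W\Big)\\
&\le\frac12g_{3a}\Big(\lambda\log\frac{P^\pi}U\Big)+\frac12g_{3a}\Big(\lambda\log\frac UV\Big)
+g_{17a}\Big(\frac\lambda2\log\frac{P^\pi}W\Big).
\end{align*}
By Lemma~\ref{lem:g}(ii), the middle term is at most $\frac\lambda2(U/V-1)$. Since $194/4\le1/(2a)$, on $\mathcal E$ we have
\begin{equation}\label{eq:combine}
\lambda\,\Es[Z]_{4/\lambda}\le\frac12A_U(\lambda)+A_W(\lambda)+\frac{L}{2aN}
\qquad\text{for all }\lambda\in(0,\tfrac12].
\end{equation}
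Here and below, $\Es[Z]_B$ is the expectation of the clipped variable $[Z]_B$.

\begin{lemma}[Clipped regret]\label{lem:clip}
Fix $B\ge8$. With probability at least $1-6e^{-L}$, the event $\mathcal E$ holds and
\[
\Es[Z]_B\le\frac{2(c_\pi+BL)}{aN}.
\]
\end{lemma}

\begin{proof}
Take $\lambda=4/B$. The policy $\pi$ is an expert for $U$ with prior $\mu(\pi)$, and for $W$ with prior $\mu(\pi)/2$. By \eqref{eq:fresh2} and $g_{17a}\le g_{3a}$, with probability at least $1-4e^{-L}$,
\[
A_U(\lambda)\le\frac{2\lambda c_\pi+4L}{aN},\qquad A_W(\lambda)\le\frac{\lambda(c_\pi+1)+4L}{aN}.
\]
The right side of \eqref{eq:combine} is then at most $(2\lambda c_\pi+7L)/(aN)$. Intersect with $\mathcal E$ and divide by $\lambda$.
\end{proof}

\subsection{Proofs for step 3: a stopped comparator is beaten}

\begin{lemma}\label{lem:stopped}
With probability at least $1-5e^{-L}$, the following holds for all $m\ge1$: if $\mathcal E$ holds and $\tau_{\pi,m}\le H$, then $\Es[Z]_{4(c_\pi+m+4)}\le0$.
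\end{lemma}

\begin{proof}
Fix $m$ and write $\lambda=\lambda_{\pi,m}$, $\tau=\tau_{\pi,m}$ and $x=x_m$. We use three events.

First, since $\lambda c_\pi\le1$, inequality \eqref{eq:fresh2} gives, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:e1}
A_U(\lambda)\le\frac{2+4x}{aN}.
\end{equation}

Second, apply \eqref{eq:fresh} to $W$, with $b=15a$ and with $\lambda/2$ in place of $\lambda$. With probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:e2}
A_W(\lambda)\le\frac2N\Big(\sum_k\Lambda_k+\frac{2x}a\Big),
\qquad k\Lambda_k=\sum_{i\le k}g_{15a}\Big(\frac\lambda2\log\frac{P^\pi(S_i)}{Q_k^i}\Big).
\end{equation}

Third, condition on the first block and on the unordered second block. These determine $\tau$, and the order of the second block remains uniform. By Lemma~\ref{lem:order} with $b=2a$ and $t=t_m$, with probability at least $1-e^{-16x}$,
\begin{equation}\label{eq:e3}
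\tau\le H\quad\Longrightarrow\quad\sum_{i\le k}g_{3a}\big(\lambda r^\pi_\tau(S_i)\big)\le-\frac{t_m}4\quad\text{for all }N/2<k\le N .
\end{equation}

Suppose that these three events and $\mathcal E$ hold, and that $\tau\le H$. Consider the sweep on $T_1,\ldots,T_k$ and the expert $e=(\pi,m)$. By \eqref{eq:e3}, its switching time in this sweep satisfies $\sigma\le\tau\le H$. The expert follows $U$ through step $\sigma$ and $\pi$ afterwards, so after column $H$,
\[
\log\frac{P^\pi(S_i)}{Q^i_k}=r^\pi_\sigma(S_i)+\log R_i(e).
\]
Moreover $\lambda\log(1/\nu(e))=\lambda(c_\pi+(m+1)\log2)\le1$. Lemma~\ref{lem:g}(v), the definition of $\sigma$, and Lemma~\ref{lem:array} with $g_{3a}\le g_a$ now give
\[
k\Lambda_k\le\frac12\sum_{i\le k}g_{3a}\big(\lambda r_\sigma^\pi(S_i)\big)+\frac12\sum_{i\le k}g_{3a}\big(\lambda\log R_i(e)\big)
\le-\frac{t_m}8+\frac1{2a}=\frac{1-16x}{2a}.
\]
The right side is negative and $\sum_k1/k\ge\frac12$, so $\sum_k\Lambda_k\le(1-16x)/(4a)$. By \eqref{eq:e2}, $A_W(\lambda)\le(\frac12-4x)/(aN)$. Substituting this and \eqref{eq:e1} into \eqref{eq:combine},
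\[
\lambda\,\Es[Z]_{4/\lambda}\le\frac{(1+2x)+(\frac12-4x)+\frac L2}{aN}\le0,
\]
because $x\ge2L\ge2$. The total failure probability over all levels is at most $5\sum_{m\ge1}e^{-2^mL}\le5e^{-L}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proposition}[Theorem~\ref{thm:main} for countable classes]\label{prop:prior}
Let $\Pi$ be countable with a positive prior $\mu$, let $n\ge4$, and let Assumption~\ref{as} hold with $G\in[0,\infty]$. For every $H$ and every fixed $\pi\in\Pi$, with probability at least $1-\delta$,
\[
\KL(P^\star\|P^{\hat\pi})\le\KL(P^\star\|P^\pi)+C\,\frac{c_\pi+(1+\min\{HG,c_\pi\})\log(e/\delta)}n .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:pre}, it suffices to treat the preprocessed policy. We may assume that $\KL(P^\star\|P^\pi)<\infty$. Then $\KL(P^\star\|P^{\hat\pi})=\KL(P^\star\|P^\pi)+\Es Z$. Set
\[
B=\min\{8+HG,\ 4(c_\pi+4)\}.
\]
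The conclusions of Lemmas~\ref{lem:clip} and~\ref{lem:stopped} hold together with probability at least $1-11e^{-L}=1-\delta$. We show that they imply
\begin{equation}\label{eq:goal}
\Es Z\le\frac{2(c_\pi+BL)}{aN}.
\end{equation}
This suffices because $N\ge n/4$. Note that $Z\le B'$ implies $Z\le[Z]_{B'}$.

Suppose that $B=8+HG$. Lemma~\ref{lem:pre} and \eqref{eq:convex} give $\pi_h\le e^G\hat\pi_h$. Hence $Z\le HG\le B$, and \eqref{eq:goal} follows from Lemma~\ref{lem:clip}.

Suppose that $B=4(c_\pi+4)$. Let $m\ge0$ be the least integer with $\tau_{\pi,m+1}>H$. It exists because levels with $t_m>2N$ never stop. Then $P^{\pi,m+1}=P^\pi$, and the definition of $V$ gives
\[
P^{\hat\pi}\ge\frac32\cdot4^{-m-1}\mu(\pi)\,\frac{a}{c_\pi+m+5}\,P^\pi .
\]
Using $\log4\le2$, $\log\frac2{3a}\le5$ and $\log y\le y-1$, we find that for every sequence
\[
Z\le c_\pi+2(m+1)+5+(c_\pi+m+4)\le4(c_\pi+m+4).
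\]
If $m=0$, then $Z\le B$ and Lemma~\ref{lem:clip} gives \eqref{eq:goal}. If $m\ge1$, then $\tau_{\pi,m}\le H$ by minimality, and Lemma~\ref{lem:stopped} gives $\Es Z\le0$.
\end{proof}

Theorem~\ref{thm:main} follows by taking $\mu$ uniform and $\pi$ a minimizer of $\KL(P^\star\|P^\pi)$. The left-to-right property was checked in Section~\ref{sec:alg}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower} (Main Lower Bound)}

Each policy below is a single map from prefixes to token distributions, so the classes are fully shared. We draw the parameter $\theta$ of $\pi^\star$ uniformly. A lower bound on the probability of an event under this prior then holds for some fixed $\theta$. Put $p_\delta=\log(1/\delta)/(4n)\le\frac14$, and note that $(1-p_\delta)^n\ge e^{-2np_\delta}=\sqrt\delta$.

\paragraph{First construction: one bit for each rare token.}
Fix $d\ge1$ and $p\le1/d$, and let $\theta\in\{\frac13,\frac23\}^d$. The first token equals each $j\in[d]$ with probability $p$, and equals $0$ otherwise. After $u_1=0$, all tokens are $0$. After $u_1=j$, the tokens are i.i.d.\ $\mathrm{Ber}(\theta_j)$. The conditionals of any two policies are within a factor $2\le e^G$. By the chain rule,
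\[
\KL(P^\star\|P^{\hat\pi})\ge p\sum_{j=1}^dK_j(\theta_j),
\qquad K_j(y)=\KL\big(\mathrm{Ber}(y)^{\otimes(H-1)}\,\big\|\,P^{\hat\pi}(\cdot\mid u_1=j)\big).
\]
Let $c_1=\KL(\mathrm{Ber}(\frac13)\|\mathrm{Ber}(\frac12))>0$. The average divergence from a family of laws to a common law is minimized by their mixture. Keeping only the token $u_2$ therefore gives $K_j(\frac13)+K_j(\frac23)\ge2\Delta$ with $\Delta=c_1$. For a static learner, $P^{\hat\pi}(\cdot\mid u_1=j)$ is a product law, and the same inequality holds with $\Delta=c_1(H-1)$.

Call $j$ \emph{unseen} if no training sequence starts with it. Given the data and the randomness of the learner, the unseen coordinates of $\theta$ are independent and uniform. Each satisfies $K_j(\theta_j)\ge\Delta$ with probability at least $\frac12$.

Take $d=\lfloor\log_2M\rfloor\le n$ and $p=1/(4n)$. The expected number of seen indices is at most $d/4$, so with probability at least $\frac12$ there are at least $d/2$ unseen ones. With conditional probability at least $\frac12$, at least half of the unseen indices have $K_j(\theta_j)\ge\Delta$. Thus
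\begin{equation}\label{eq:lb1}
\Pr\Big[\KL(P^\star\|P^{\hat\pi})\ge\frac{\Delta\lfloor\log_2M\rfloor}{16n}\Big]\ge\frac14 .
\end{equation}
Taking instead $d=1$ and $p=p_\delta$ gives
\begin{equation}\label{eq:lb2}
\Pr\Big[\KL(P^\star\|P^{\hat\pi})\ge\frac{\Delta\log(1/\delta)}{4n}\Big]\ge\frac{\sqrt\delta}2 .
\end{equation}
Both probabilities exceed $\delta$ when $\delta<\frac14$. Choosing the class with the larger bound proves~(b).

\paragraph{Second construction: many symbols after one rare token.}
Let
\[
q=\min\{\lfloor e^G\rfloor,M\}\ge2,\qquad r=\min\{H-1,\lfloor\log M/\log q\rfloor\}\ge1 .
\]
If $r=\lfloor\log M/\log q\rfloor$, then $r\log q\ge\frac12\log M$. Otherwise $r=H-1$ and $q=\lfloor e^G\rfloor\ge e^{G/2}$. In both cases $r\log q\ge\frac14\min\{HG,\log M\}$.

Let $\theta\in[q]^r$, so that there are at most $M$ policies. The first token is $1$ with probability $p_\delta$ and $0$ otherwise. After $u_1=1$, the next $r$ tokens are independent. The $j$-th of them equals $\theta_j$ with probability $q/(2q-1)$, and equals each other element of $[q]$ with probability $1/(2q-1)$. Call their joint law $F_\theta$. All other tokens are $0$. The conditionals of any two policies are within a factor $q\le e^G$.

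The average of all the $F_\theta$ is the uniform law $F$ on $[q]^r$, and $\KL(F_\theta\|F)=rI_q$ with
\[
I_q=\frac q{2q-1}\log q+\log\frac q{2q-1}.
\]
Since $I_q>0$ and $I_q\ge\frac12\log q-\log2$, there is an absolute $c_2>0$ with $I_q\ge c_2\log q$ for all $q\ge2$. Define $\beta\in(0,1)$ by $\log\frac1{1-\beta}=\frac12c_2\log2$.

For any law $Q$, the set $\Theta=\{\theta:\KL(F_\theta\|Q)<rI_q/2\}$ contains less than a fraction $1-\beta$ of the parameters. Otherwise the average $F_\Theta$ of its laws would satisfy $F_\Theta\le F/(1-\beta)$, and
\[
\frac1{|\Theta|}\sum_{\theta\in\Theta}\KL(F_\theta\|Q)\ge\frac1{|\Theta|}\sum_{\theta\in\Theta}\KL(F_\theta\|F_\Theta)
\ge rI_q-\log\frac1{1-\beta}\ge\frac{rI_q}2,
\]
which contradicts the definition of $\Theta$.

With probability at least $\sqrt\delta$, no training sequence starts with $1$. On this event $\theta$ is uniform and independent of $\hat\pi$. Let $Q$ be the learned law of $u_{2:r+1}$ given $u_1=1$. By the chain rule, with probability at least $\beta\sqrt\delta$,
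\[
\KL(P^\star\|P^{\hat\pi})\ge\frac{p_\delta\,rI_q}2\ge\frac{c_2}{32}\cdot\frac{\min\{HG,\log M\}\log(1/\delta)}n .
\]
This probability exceeds $\delta$ when $\delta<\beta^2$. Choosing between this class and that of \eqref{eq:lb1}, with $\Delta=c_1$, proves~(a). \hfill$\square$

\section{Missing Proofs in Section~\ref{sec:upper}}

\paragraph{Proof of Lemma~\ref{lem:pre}.}
If $G<\infty$, we first cap the conditionals. This is an information projection in the sense of \citet{csiszar1975}, and we check its properties directly. Fix $h$ and $s_h$ and drop them from the notation. Let $f(u)=e^G\inf_{\pi\in\Pi}\pi(u)$, so that $\pi^\star\le f\le e^G\pi$ for every $\pi$. The total mass of $\min\{\kappa\pi,f\}$ is continuous in $\kappa$, at most $1$ at $\kappa=1$, and at least $1$ at $\kappa=e^G$. Choose $\kappa\in[1,e^G]$ for which $\pi^\circ=\min\{\kappa\pi,f\}$ has mass $1$. Then $e^{-G}f\le\pi^\circ\le f$, so any two capped conditionals are within a factor $e^G$.

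On $\{f>0\}$, the function $\pi/\pi^\circ-1/\kappa$ is nonnegative, and it vanishes unless $\pi^\circ=f\ge\pi^\star$. Summing over this set,
\[
\sum\pi^\star\Big(\frac\pi{\pi^\circ}-\frac1\kappa\Big)\le\sum\pi^\circ\Big(\frac\pi{\pi^\circ}-\frac1\kappa\Big)\le1-\frac1\kappa .
\]
Hence $\sum\pi^\star\pi/\pi^\circ\le1$, and Jensen's inequality gives $\KL(\pi^\star\|\pi^\circ)\le\KL(\pi^\star\|\pi)$. By the chain rule, capping does not increase the joint KL. If $G=\infty$, set $\pi^\circ=\pi$.

Next fix a strictly positive distribution $\varphi$ on the vocabulary, and let $\tilde\pi_h=(1-\gamma_h)\pi_h^\circ+\gamma_h\varphi$ with $\gamma_h=2^{-h}/n$. This preserves the ratio bound $e^G$ and gives $P^{\tilde\pi}\ge(1-1/n)P^{\pi^\circ}$. The joint KL therefore increases by at most $-\log(1-1/n)\le2/n$. Also $\Hel^2(P^{\pi^\circ},P^{\tilde\pi})\le2-2\sqrt{1-1/n}\le2/n$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:hel}.}
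The calculation follows the pattern used for $\rho$-estimators. By Lemma~\ref{lem:pre} and the triangle inequality, it suffices to compare with a fixed preprocessed policy $\pi$. At a given sequence, write
\[
y=\sqrt{P^\pi},\qquad z=\sqrt{P^{\hat\pi}},\qquad d=\sqrt{P^\star}-y,\qquad t=\max\{1-z/y,-4\}\in[-4,1].
\]
Since $Z=2\log(y/z)\ge2(1-z/y)$, we have $[Z]_8\ge2t$. Also $|yt|\le|y-z|$ and $2y^2t\ge2y(y-z)=y^2-z^2+(y-z)^2$. Therefore
\begin{align*}
P^\star[Z]_8\ge2(y+d)^2t&\ge y^2-z^2+(y-z)^2-4|d|\,|y-z|-8d^2\\
&\ge y^2-z^2+\tfrac12(y-z)^2-16d^2 .
\end{align*}
Summing over sequences gives $\frac12\Hel^2(P^\pi,P^{\hat\pi})\le\Es[Z]_8+16\Hel^2(P^\star,P^\pi)$. By the triangle inequality,
\[
\Hel^2(P^\star,P^{\hat\pi})\le66\,\Hel^2(P^\star,P^\pi)+4\,\Es[Z]_8 .
\]
Lemma~\ref{lem:clip} with $B=8$ completes the proof. \hfill$\square$

\section{Technical Tools}\label{app:tools}

\begin{lemma}[Properties of $g_b$]\label{lem:g}
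Let $b\in(0,\frac12]$, $\lambda\in(0,1]$ and $v,v'\in\mathbb R$.
\begin{enumerate}
\item[(i)] $g_b(v)$ is increasing in $v$ and nonincreasing in $b$, and $-\frac1{1-b}<g_b(v)<\frac1b$.
\item[(ii)] $g_b(\lambda v)\le\lambda g_{b\lambda}(v)\le\lambda(e^v-1)$.
\item[(iii)] For $p>0$, the map $q\mapsto g_b(\lambda\log(p/q))$ is convex on $(0,\infty)$.
\item[(iv)] If $\lambda\le\frac12$, then $g_b(\lambda v)\le\frac\lambda b\log(1-b+be^v)$.
\item[(v)] If $b\le\frac1{16}$, then $g_{5b}\big(\frac{v+v'}2\big)\le\frac12\big(g_b(v)+g_b(v')\big)$.
\item[(vi)] If $b\le\frac19$, then $g_b(v)\ge[v]_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y>-1$, the expression $y/(1+by)$ is increasing in $y$, nonincreasing in $b$, and at most $y$. This gives (i). Together with $e^{\lambda v}-1\le\lambda(e^v-1)$, it gives (ii). For (iii), write
\[
g_b\big(\lambda\log(p/q)\big)=\frac1b\Big(1-\frac{q^\lambda}{(1-b)q^\lambda+bp^\lambda}\Big).
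\]
The last fraction is a concave increasing function of $q^\lambda$, which is concave in $q$.

For the remaining parts we use
\[
g_b'(v)=\frac{e^v}{(1-b+be^v)^2}\le\frac1{4b(1-b)},\qquad
g_b''(v)=g_b'(v)\,\frac{1-b-be^v}{1-b+be^v}\le g_b'(v).
\]
For (iv), let $\psi(v)=\frac b\lambda g_b(\lambda v)$. Then $0<\psi'\le\frac12$ and $\psi''\le\lambda\psi'\le\frac12\psi'$. The function $F(y)=e^{\psi(\log y)}$ has $F''=F\,(\psi'^2+\psi''-\psi')/y^2\le0$. It thus lies below its tangent at $y=1$, which is $1-b+by$.

The function $g_b$ is convex on $(-\infty,v_b]$, where $v_b=\log\frac{1-b}b$. With (i), this proves (v) when $v,v'\le v_b$. Otherwise the right side of (v) is at least
\[
\frac12\Big(g_b(v_b)-\frac1{1-b}\Big)=\frac{1-4b}{4b(1-b)}\ge\frac1{5b},
\]
which exceeds the left side. For (vi), the tangent at $0$ gives $g_b(v)\ge v$ for $v\le v_b$. Hence $g_b(v)\ge\min\{v,v_b\}$ for all $v$. Finally, $v_b\ge\log8>2$ and $g_b>-2$.
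\end{proof}

\begin{lemma}[Martingale transfer]\label{lem:transfer}
Let $X_1,\ldots,X_K$ be real random variables adapted to a filtration, and let $\E_{j-1}$ denote conditional expectation given the past. Let $0<b\le\frac12-a$ and $x>0$. Each of the following holds with probability at least $1-e^{-x}$:
\begin{align}
\sum_jg_{b+a}(X_j)&\le\sum_j\E_{j-1}g_b(X_j)+\frac xa,\label{eq:up}\\
\sum_j\E_{j-1}g_{b+a}(X_j)&\le\sum_jg_b(X_j)+\frac xa.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
A direct calculation gives $(1+ag_b)(1-ag_{b+a})=1$, with both factors positive. Since $1+y\le e^y$,
\begin{equation}\label{eq:exp}
e^{ag_{b+a}}\le1+ag_b,\qquad e^{-ag_b}\le1-ag_{b+a}.
\end{equation}
Thus $\E_{j-1}e^{ag_{b+a}(X_j)}\le e^{a\E_{j-1}g_b(X_j)}$ and $\E_{j-1}e^{-ag_b(X_j)}\le e^{-a\E_{j-1}g_{b+a}(X_j)}$. Apply Markov's inequality to the two resulting exponential supermartingales.
\end{proof}

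\begin{lemma}[A lead survives subsampling]\label{lem:order}
Let $N$ be even, $0<b\le\frac12-a$ and $t>0$. Let $v_1,\ldots,v_N$ be a uniformly random ordering of $N$ fixed real numbers with $\sum_ig_b(v_i)\le-t$. With probability at least $1-e^{-at/4}$,
\[
\sum_{i\le k}g_{b+a}(v_i)\le-\frac t4\qquad\text{for all }N/2\le k\le N .
\]
\end{lemma}

\begin{proof}
The averages $A_k=\frac1k\sum_{i\le k}g_{b+a}(v_i)$ form a martingale as $k$ decreases from $N$ to $N/2$. Doob's inequality for $e^{aNA_k/2}$, followed by \eqref{eq:exp}, gives
\[
\Pr\Big(\max_{N/2\le k\le N}A_k\ge-\frac t{2N}\Big)\le e^{at/4}\,\E\prod_{i\le N/2}\big(1+ag_b(v_i)\big).
\]
The expectation is an elementary symmetric mean of $N$ positive numbers. By Maclaurin's inequality, it is at most $\big(1+\frac aN\sum_ig_b(v_i)\big)^{N/2}\le e^{-at/2}$. Outside this event, $kA_k\le-kt/(2N)\le-t/4$ for all $k\ge N/2$.
\end{proof}

\section{Limitations}

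The results are statistical. The learner enumerates the class and consults the training data during generation, so it is not a practical method for large models. It takes $\delta$ as an input, and the refinement involving $HG$ requires a valid value of $G$. The guarantees hold with probability $1-\delta$ at each fixed horizon; we do not claim them on a single event for all horizons. The matching lower bound assumes $G\ge1$ and $H\ge2$. We have not optimized the constants.

\end{document}
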